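# Frozen Training, Ping-Pong Optima and a Myopic Remedy in Multi-Agent Handover Learning With a Load Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract—** In cooperative handover (HO) learning, $N$ user equipments (UEs) observe a broadcast of the cell loads and are trained on a shared reward. We study this architecture for large $N$, with tabular policies, exact critics and power budgets proportional to $N$. First, we prove that monotonic improvement can fail almost completely. Consider two cells, i.i.d. channels, any discount factor $\gamma\in(0,1)$, and a shared policy initialized independently on $L\le N^{1/3}$ intervals of load. For large $L$, with probability at least $1-1/L$, no small-step monotonic method that follows the advantages ever changes the expected load split by more than $O(\ln L/L)$, at any load. Second, for any number of cells and any Markov channel, with light exploration and HOs that cost a slot and a penalty, an almost worst possible policy is a stable local maximum once $\gamma\sqrt N\gg\ln N$. Third, suppose that the base stations allocate power optimally and broadcast effective loads. Then myopic no-regret training comes within $2\sqrt{(M+\beta)\Lambda}+\Lambda+o(1)$ per UE of a clairvoyant controller, for arbitrarily correlated channels. Here $M$ is the number of cells, $\beta$ is the HO penalty and $\Lambda$ bounds the channel variation per slot. In the high-SNR model, the transition between the good and bad regimes occurs at $\gamma=N^{-1/2+o(1)}$.

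**Index Terms—** Handover, multi-agent reinforcement learning, power allocation, monotonic improvement, load broadcast.

## I. INTRODUCTION

In a dense millimeter-wave network, the UEs of a cell share its power, so the best base station (BS) for one UE depends on the choices of the others. Collecting every measurement in every slot is expensive. An attractive alternative is to broadcast only the cell loads, let each UE decide for itself, and train the decision rules centrally.

Reinforcement learning with independently treated UEs was applied to HO control in [2]. Guo, Tang, Zhang and Liang [1] made the task cooperative. Each UE observes its measurements, its serving BS and the loads, and all UEs share one reward. Their multi-agent proximal policy optimization (MAPPO) combines a trust region argument [3], clipping [4] and a counterfactual baseline [5]. They prove an improvement bound and argue that iterating it solves the HO problem.

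For a single agent, exact natural policy gradient does reach the optimum [8]. For teams, existing theory gives monotonic improvement and convergence to Nash equilibria [6], [7]. These can be suboptimal, as recent small examples illustrate [9], [10]. Such examples leave open what happens in load balancing, where the one-slot problem can be concave.

There is also a classical reason to expect that a load broadcast is harmless. One agent changes the distribution of a noisy aggregate by only about $N^{-1/2}$. Hence, in large repeated games, reactions to the aggregate cannot sustain behavior far from one-shot equilibrium [11], [12]. However, a shared reward multiplies this small influence by a stake of order $N$. The same product appears in the theory of altruistic voting [13]. Thus the effect of an action on the next broadcast can be of order $\gamma\sqrt N$, while its effect on the current reward is $O(\ln N)$.

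In this paper, we determine the consequences for learning. The main contributions are as follows.

- Firstly, we prove a freezing theorem (Theorem 1). It covers every two-cell instance of our model with i.i.d. channels, and every $\gamma\in(0,1)$. From a random piecewise constant initialization, with high probability, small-step monotonic training of a shared policy leaves the whole load response essentially unchanged forever. We know of no earlier result of this kind for cooperative policy optimization.
- Secondly, for any number of cells and any Markov channel, we show that perpetual mass HO is a stable local maximum when HOs cost a slot and a penalty (Theorem 2). This holds despite light exploration noise. The policy has the stick-and-carrot form of [14].
- Thirdly, when the BSs allocate the power, we prove a global guarantee for myopic training on slowly varying, arbitrarily correlated channels (Theorem 3).
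- Finally, in the high-SNR model we locate the critical discount factor up to a logarithm (Theorem 4).

The closest work to our third result is [16], which extends the smoothness method [15] to changing populations. It uses adaptive regret and a stable benchmark sequence, and obtains constant-factor guarantees. We use the same method of summing unilateral deviations. We need only ordinary regret against two fixed rules, and our loss is additive and vanishes with the channel variation. Dynamic regret for centralized HO control was studied in [17]. One of our two rules is a load-biased association as in [18]. The herding caused by old load information was studied in [19], [20].

Section II gives the learning background and Section III gives the model. Sections IV and V treat discounted and myopic training. Section VI concludes, and the theorems are proved in the appendices.

## II. REINFORCEMENT LEARNING BACKGROUNDS

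In a cooperative task, agent $u$ observes a function $z^u$ of the state $s$ and independently draws an action $a^u\sim\pi^u(\cdot|z^u)$. The objective is $\eta(\pi)=\mathbb E\sum_{t\ge0}\gamma^tr_t$, and $V^\pi,Q^\pi$ are the usual value functions. Define

$$\bar Q^u(s,a)=\mathbb E_{\mathbf a^{-u}\sim\pi}\,Q^\pi\big(s,(a,\mathbf a^{-u})\big).$$

Let $\bar Q^u(z,a)$ be its average over the sampled states in which $u$ observes $z$. Policies are tabular and all these expectations are exact.

*Definition 1:* An update $\pi\to\pi'$ is **advantage-directed** if it leaves unsampled observations unchanged and, at every sampled $z$, whenever an action $a$ gains probability and an action $a'$ loses probability, $\bar Q^u(z,a)\ge\bar Q^u(z,a')$.

We use only the following immediate consequence.

**(★)** If every action in a set is strictly worse than every action outside it, the probability of the set does not increase.

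*Lemma 1:* The following updates are advantage-directed: natural policy gradient $\pi'\propto\pi e^{\alpha\bar Q}$, projected policy gradient, the KL-constrained update of [1], and exact maximization of the clipped objective with a state-value or counterfactual baseline.

*Proof:* At each observation, each update maximizes $\sum_a\pi'(a)\bar Q(z,a)$ with a penalty or a constraint of the form $\sum_ac_a(\pi'(a))$, where $c_a$ is convex and minimal at $\pi(a)$. For clipping with range $\epsilon_c$, ratio $y$ and advantage $A$, this follows from

$$\min\{yA,\mathrm{clip}(y)A\}=yA-A^+(y-1-\epsilon_c)^+-A^-(1-\epsilon_c-y)^+.$$

The baseline adds only a constant to the linear part. If $a$ gained and a strictly better $a'$ lost, returning a little probability from $a$ to $a'$ would raise the linear part without raising any $c_a$. ∎

## III. SYSTEM MODEL AND PROBLEM FORMULATION

We use the small-cell tier of [1], with BSs $0,\dots,M-1$, where $M\ge2$. The macro station only handles the training and the broadcast. Rates are in nats per unit bandwidth and slot.

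### A. State and Observation

An exogenous finite Markov chain $\xi_t$ determines the gain vector $S^u_t=(g^u_{m,t})_m$ of each UE. These vectors lie in a fixed finite set $\mathcal G\subset[g_{\min},g_{\max}]^M$, with $g_{\min}>0$. Let $b^u_t$ be the serving BS, and let $U^m_t=|\{u:b^u_{t-1}=m\}|$. The state and observations are

$$s_t=(\xi_t,\mathbf b_{t-1}),\qquad z^u_t=(S^u_t,\mathbf U_t,b^u_{t-1}).$$

### B. Action and Reward

An action $(b^u,q^u)$ consists of a BS and a power request in $\{0,\dots,q_{\max}\}$. Each BS has power $NP$, so that the power per UE does not vanish as $N$ grows. Here $P=P^a+P^e$, with $P^a\ge0$ and $P^e>0$. If $K_m$ UEs with total request $\bar q_m$ choose BS $m$, each of them receives

$$p^u=N\big(P^aq^u/\bar q_m+P^e/K_m\big),\qquad 0/0:=0 .$$

With $C^u_t=\mathbb 1\{b^u_t\ne b^u_{t-1}\}$, the shared reward is

$$r_t=\sum_u\Big[(1-\tau C^u_t)\ln\big(1+g^u_{b^u_t,t}\,p^u\big)-\beta C^u_t\Big].\tag{1}$$

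Here $\tau\in[0,1]$ is the fraction of a slot lost in an HO, and $\beta\ge0$. Constants may depend on the model parameters, but never on $N$ or $L$. We call $(S^u_t,b^u_{t-1},a^u_t)$ the *record* of UE $u$.

*Lemma 2:* There is a constant $B\ge\max\{1,\beta\}$ such that $|r|$ and $\sum_u\ln(1+g^up^u)$ are at most $BN$. Moreover, changing $k$ records changes $r$ by at most $N\omega(k/N)$, where $\omega(x)=Bx\ln(e/x)$.

*Proof:* By Jensen's inequality, any $k$ UEs have total rate at most $k\ln(1+g_{\max}MPN/k)$. This gives the first claim, and bounds the contribution of the changed UEs up to the penalty $\beta k$.

Suppose that a BS has $n$ unchanged UEs, of which $n_+$ have positive requests. Then $\ln K_m$ changes by at most $k/n$. If $n_+>0$, then $\ln\bar q_m$ changes by at most $q_{\max}k/n_+$, and this affects only those $n_+$ UEs. Rates are 1-Lipschitz in $\ln p$, so their sum changes by at most $(1+q_{\max})k$ per BS. ∎

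We set $\omega(x)=B$ for $x>1$, so that $\omega$ is concave and nondecreasing. A change of one record changes $r$ by at most $B_N:=B\ln(eN)$.

## IV. DISCOUNTED TRAINING WITH A LOAD BROADCAST

### A. Freezing From a Random Initialization

Let $M=2$, and let the $S^u_t$ be i.i.d. over UEs and slots, with support $\mathcal G$. Write $U$ for the load of BS 1. All UEs use the same policy. This includes separate actors that start equal and receive the same exact updates.

A *rule* $\sigma$ assigns an action distribution to each pair $(b,S)$. The rules form a polytope $\Sigma$. Let $d(\sigma,\sigma')$ be the largest total variation distance over these pairs. A policy consists of one rule $\sigma(U)$ for every load.

As in [21], the load is then a controlled Markov chain. Let $U'$ be the next load and $\rho(U,\sigma)=\mathbb E\,r/N$. Define

$$x(U,\sigma)=\mathbb E\,U'/N,\qquad \mathsf T_\sigma v(U)=\rho(U,\sigma)+\gamma\,\mathbb E\,v(U').$$

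We call $x$ the *load response*. Let $v^*$ be the optimal value per UE among shared policies. For a policy with value $v$ per UE,

$$\bar Q\big(z,(b,q)\big)=\mathbb E[r\,|\,z,(b,q)]+\gamma N\,\mathbb E\,v(Y+b),\tag{2}$$

where $Y$ is the number of other UEs that choose BS 1.

**Initialization.** Divide the loads into *tiles* $I_j=\{U:(j-1)/L\le U/N<j/L\}$ for $1\le j\le L$, and add $N$ to $I_L$. Draw $\sigma^1,\dots,\sigma^L$ independently from a law $\nu$ on $\Sigma$ with bounded density and full support. Gaussian logits of any positive variance are an example. Set $\sigma_0(U)=\sigma^j$ on $I_j$. Training may then change the rule at each load separately.

A *monotonic run* is a sequence of policies $\sigma_k(\cdot)$, with values $v_k$, such that for all $k$ and $U$:

- **(A1)** the update is advantage-directed;
- **(A2)** $\mathsf T_{\sigma_{k+1}(U)}v_k(U)\ge v_k(U)$;
- **(A3)** $d(\sigma_{k+1}(U),\sigma_k(U))\le1/(8L)$.

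Condition (A2) is the usual policy improvement condition, and it implies $v_{k+1}\ge v_k$.

Natural policy gradient with a sufficiently small constant step $\alpha$, depending on $N$, is a monotonic run. Indeed, Pinsker's inequality gives $\langle\sigma'-\sigma,\bar Q\rangle\ge\|\sigma'-\sigma\|_1^2/\alpha$ at each observation. For small $\alpha$, this dominates the quadratic remainder of the polynomial $\sigma\mapsto\mathsf T_\sigma v_k(U)$.

**Theorem 1:** Fix the two-cell model above, $\gamma\in(0,1)$ and $\nu$. There are positive constants $C,c,\Delta,L_0$ with the following property. If $L_0\le L\le N^{1/3}$, then with probability at least $1-1/L$ over the initialization, every monotonic run satisfies

$$\sup_{k\ge0}\ \max_U\ \big|x(U,\sigma_k(U))-x(U,\sigma_0(U))\big|\le\frac{C\ln L}{L}.\tag{3}$$

On the same event, at least $cN$ loads satisfy $v_k(U)\le v^*(U)-\Delta$ for all $k$. In particular, if the initial load is uniformly distributed, $\eta$ stays below its maximum by a constant times $N$ forever.

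*Proof:* See Appendix A.

The reward need not have any bad local structure. Take equal gains and $P^a=\beta=\tau=0$. Then (1) is concave in $U'$, so the policy that chooses BS 1 with a fixed probability has a return concave in that probability. Theorem 1 still applies once the policy may depend on the broadcast.

The mechanism is as follows. Some tiles are initialized almost optimally, and monotonic improvement keeps them so. Others are initialized badly. At a boundary between the two kinds, the last term of (2) repels the load response with a force of order $\sqrt N$. These boundaries confine all load responses, including those of the bad tiles. Hence the bad tiles cannot be repaired, and the boundaries persist.

### B. An Almost Worst Policy Is a Local Maximum

We now allow any $M$, any chain $\xi_t$ and separate policies. We also add *exploration*: independently with probability $\epsilon$, the BS chosen by a UE is replaced by a uniformly random one. Note that $r/N\ge-\beta$ under every policy.

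**Theorem 2:** Let $\tau=1$, $\beta>0$, $\bar\gamma<1$ and $\delta_0>0$. For every sufficiently small $\epsilon>0$ there is a constant $C$ such that the following holds whenever $N\ge C$ and $C\ln N/\sqrt N\le\gamma\le\bar\gamma$. There is a nonempty relatively open set $\mathcal O$ of decentralized policies such that:

1. $\mathcal O$ contains a local maximum of $\eta$.
2. No advantage-directed update leaves $\mathcal O$, whatever its step size and sampling distribution.
3. Under every policy in $\mathcal O$, in every slot after the first, the expected fraction of UEs that hand over is at least $1-\delta_0$, and $\mathbb E\,r_t/N\le-\beta+\delta_0$.

*Proof:* See Appendix B.

The value $\tau=1$ is the one simulated in [1]. By Lemma 1, the theorem covers exact MAPPO with any clip range.

## V. MYOPIC TRAINING

### A. A Global Guarantee

In this section $\tau=0$, and each BS allocates its power optimally, so UEs choose only a BS. We consider two models:

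- **(W)** the rate is $\ln(1+gp)$, and the BS performs water-filling;
- **(H)** the rate is the high-SNR form $\ln(gp)$, and the BS splits its power equally.

Let $F_t(\mathbf b)$ be the total throughput of the association $\mathbf b$, and let $F^*_t=\max_{\mathbf b}F_t(\mathbf b)$. We enlarge $B$ so that $|F_t|\le BN$.

In (W), let $\psi(y)=y-1+e^{-y}$ for $y>0$ and $\psi(y)=0$ otherwise. In (H), let $\psi(y)=y-1$. In both cases $\psi$ is convex and $0\le\psi'\le1$. With $\ell^u_{m,t}=\ln(NPg^u_{m,t})$, Lagrange duality gives

$$F_t(\mathbf b)=\inf_{\boldsymbol\mu>0}\mathcal D_t(\mathbf b,\boldsymbol\mu),\qquad \mathcal D_t(\mathbf b,\boldsymbol\mu)=\sum_m\mu_m+\sum_u\psi\big(\ell^u_{b^u,t}-\ln\mu_{b^u}\big).$$

The optimal multiplier $\boldsymbol\lambda(\mathbf b)$ is zero at an empty BS, and otherwise solves

$$\lambda_m=\sum_{u:\,b^u=m}\psi'(\ell^u_m-\ln\lambda_m).\tag{4}$$

We call it the *effective load*. It equals the number of served UEs in (H), and $\sum_u\mathrm{SNR}_u/(1+\mathrm{SNR}_u)$ in (W). Let $\boldsymbol\lambda_t$ be the effective load in slot $t$. We assume that $\boldsymbol\lambda_{t-1}$ is broadcast in slot $t$. In (H), this is exactly the broadcast of [1].

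*Lemma 3:* For any associations $\mathbf b,\mathbf y$ and any $\boldsymbol\mu>0$, with $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf b)$,

$$\mathcal D(\mathbf b,\boldsymbol\mu)\ge F(\mathbf b)+\sum_m\big(\sqrt{\mu_m}-\sqrt{\lambda_m}\big)^2,\tag{5}$$

$$\sum_u\big[F(y^u,\mathbf b^{-u})-F(\mathbf b)\big]\ge\mathcal D(\mathbf y,\boldsymbol\lambda+\mathbf 1)-F(\mathbf b)-2M.\tag{6}$$

*Proof:* By convexity and (4), each BS contributes at least $\mu-\lambda-\lambda\ln(\mu/\lambda)$ to $\mathcal D-F$. The inequality $\ln y\le2(\sqrt y-1)$ then gives (5).

For (6), view a deviation as a removal followed by an insertion. By (4), inserting a UE raises an effective load by an amount in $[0,1]$. So inserting $u$ at BS $m$, after its removal, produces a load $\lambda'\le\lambda_m+1$. By duality, the insertion gains at least $\psi(\ell^u_m-\ln\lambda')\ge\psi(\ell^u_m-\ln(\lambda_m+1))$.

Now consider a nonempty BS with throughput $f$ and effective load $\lambda$. Let $\psi_u$ and $x_u$ be the values of $\psi$ and $\psi'$ at $\ell^u-\ln\lambda$. By convexity, its throughput without $u$ is at least

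$$f-\lambda-\psi_u+\inf_{\mu>0}\Big[\mu-(\lambda-x_u)\ln\frac\mu\lambda\Big]\ge f-\psi_u-\frac{x_u^2}{\lambda}.$$

Since $\sum_ux_u^2\le\lambda$, the removal losses at this BS sum to at most $f-\lambda+1$. Adding all gains and losses gives (6). ∎

Fix $\theta>0$, and let $H_t$ be the number of HOs in slot $t$. We train on the shared reward

$$\tilde r_t=F_t(\mathbf b_t)-\beta\theta H_t .$$

We compare the UEs with two decentralized rules. The rule *stay* keeps $b^u_{t-1}$. The rule *greedy* chooses a BS that maximizes $g^u_{m,t}/(\lambda_{m,t-1}+\theta N)$. Play has *regret at most $\delta$*, where $\delta\ge0$, if each of these two rules $\phi$ satisfies

$$\frac1{NT}\,\mathbb E\sum_{t=1}^T\sum_u\big[\tilde r_t(\phi(z^u_t),\mathbf b_t^{-u})-\tilde r_t(\mathbf b_t)\big]\le\delta .\tag{7}$$

Performance is measured with the true penalty, against a controller that knows all gains and hands over for free:

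$$\mathrm{Loss}=\frac1{NT}\,\mathbb E\sum_{t=1}^T\big[F^*_t-F_t(\mathbf b_t)+\beta H_t\big].$$

**Theorem 3:** In model (W) or (H), consider any gain process with

$$\frac1{NT}\,\mathbb E\sum_{t=1}^T\sum_u\max_m\big|\ln g^u_{m,t}-\ln g^u_{m,t-1}\big|\le\Lambda .$$

Any play with regret at most $\delta$ satisfies

$$\mathrm{Loss}\le(M+\beta)\theta+\Big(1+\frac1\theta\Big)\Big(\Lambda+\delta+\frac{2M}N+\frac{2B}T\Big).\tag{8}$$

*Proof:* See Appendix C.

Condition (7) is easy to meet. Let each UE choose between the two rules by exponential weights, using the counterfactual rewards in (7) and fresh private randomness. In each slot these two rewards differ by $O(\ln N)$. With two experts, exponential weights has regret at most $\sqrt{T\ln2/2}$ times this range [22, Theorem 2.2]. Thus $\delta=O(\ln N/\sqrt T)$. For fixed $\Lambda>0$ and $\theta=\sqrt{\Lambda/(M+\beta)}$, we obtain

$$\mathrm{Loss}\le2\sqrt{(M+\beta)\Lambda}+\Lambda+o(1)\quad\text{as }N\to\infty\text{ and }T/\ln^2N\to\infty .$$

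The order $\sqrt{\beta\Lambda}$ cannot be improved, even by a centralized controller. Take (H) with $M=2$ and $N$ even. Give half of the UEs a log-gain advantage of $\beta/n$ at each BS, and exchange the two gains of every UE every $n$ slots. Then $\Lambda=\beta/n^2$. In each period of $2n$ slots, a UE either hands over or spends $n$ slots at its worse BS. Over whole periods, therefore, $\mathrm{Loss}\ge\beta/(2n)=\frac12\sqrt{\beta\Lambda}$.

### B. The Critical Discount Factor

The algorithm of [1] averages its surrogate over episodes of $T$ slots. Accordingly, we call a policy *stationary* if, for every $u$ and every map $\phi$ from observations to actions,

$$\sum_{t=1}^T\mathbb E\big[\bar Q^u(s_t,\phi(z^u_t))-V^\pi(s_t)\big]\le0 ,\tag{9}$$

where the values refer to $\tilde r$. This is the first-order optimality condition of the surrogate. With $\gamma=0$ and no exploration, (9) implies (7) with $\delta=0$. Hence every stationary policy of myopic training obeys (8). The next result determines how large $\gamma$ may be.

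**Theorem 4:** Consider model (H) with exploration $\epsilon>0$, fixed $\theta$, and $\gamma\le1/2$.

1. For every channel chain, every stationary policy satisfies (8) with
$$\delta=C\Big(\epsilon\ln\frac{eM}\epsilon+\gamma\sqrt{N/\epsilon}+\gamma^2N\Big),$$
where $C$ does not depend on $\epsilon,\gamma,N$ or $T$.
2. Let all gains be equal and constant, and let $\beta,\delta_0>0$. For every sufficiently small $\epsilon$ there is a constant $C'$ such that, if $N,T\ge C'$ and $\gamma\ge C'\ln N/\sqrt N$, some stationary policy has $\mathrm{Loss}\ge\ln M+\beta-\delta_0$.

*Proof:* See Appendix D.

In the network of part 2 we have $\Lambda=0$. Choose $\theta$ small, then $\epsilon$ small, and let $N,T\to\infty$. All stationary policies are nearly optimal if $\gamma\sqrt N\to0$, whereas mass ping-pong is stationary if $\gamma\sqrt N/\ln N\to\infty$.

## VI. CONCLUSION

We have shown that a shared reward and a load broadcast can defeat monotonic policy improvement in large networks, even with exact critics and a concave one-slot problem. Myopic training removes the cause. With power allocated by the BSs, it has a global guarantee on slowly varying channels.

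The negative results are asymptotic and their constants are large, so they do not contradict the ten-UE simulations of [1]. Theorem 1 concerns the discounted return of a shared policy in two cells. It does not cover uniform or smooth initializations, independent initializations of the UEs, or large steps. These cases remain open.

## APPENDIX A: PROOF OF THEOREM 1

Put $A=2B/(1-\gamma)$ and $\Gamma(U,\sigma)=v^*(U)-\mathsf T_\sigma v^*(U)\in[0,A]$. Throughout, $L$ is sufficiently large and $N\ge L^3$.

*Lemma 4:* We have $|v^*(U)-v^*(\tilde U)|\le\omega(|U-\tilde U|/N)/(1-\gamma)$. Suppose that one slot under $(U,\sigma)$ and one under $(\tilde U,\tilde\sigma)$ can be coupled so that on average at most $yN$ records differ. Then $\rho$ differs by at most $\omega(y)$, and $\mathsf T v^*$ differs by at most $\omega(y)/(1-\gamma)$. Such a coupling always exists with $y=|U-\tilde U|/N+d(\sigma,\tilde\sigma)$.

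*Proof:* Match the serving BSs as far as possible, use the same gains, and couple the actions maximally. This gives the last claim. The bound on $\rho$ follows from Lemma 2 and Jensen's inequality.

The next loads differ by at most the number of differing records. Hence, if $v$ has modulus $\omega/(1-\gamma)$ in $U/N$, the two values of $\mathsf Tv$ differ by at most $\omega(y)+\gamma\omega(y)/(1-\gamma)=\omega(y)/(1-\gamma)$. Value iteration from zero therefore preserves this modulus, and the remaining claims follow. ∎

*Lemma 5:* There are constants $\kappa,\Delta>0$ such that $\Gamma(U,\sigma)\ge\Delta$ whenever $U\le2N/3$ and $x(U,\sigma)\ge1-2\kappa$. The same holds whenever $U\ge N/3$ and $x(U,\sigma)\le2\kappa$.

*Proof:* The two cases have the same proof, so consider the first. Let $\sigma'$ keep the requests of $\sigma$ but always choose BS 1. Let $\sigma''$ agree with $\sigma'$, except that each UE at BS 0 independently stays there with probability $\alpha$. Assume $N\ge1/\alpha$.

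The number $J$ of staying UEs has mean in $[\alpha N/3,\alpha N]$. Each is uninterrupted and has rate at least $\ln(1+g_{\min}P^eN/J)$, which is convex in $J$. Given that a particular UE stays, $\mathbb EJ\le2\alpha N$. The staying UEs give up an expected throughput of at most $\alpha BN$, and no other UE loses power. Hence

$$\rho(U,\sigma'')-\rho(U,\sigma')\ge\frac\alpha3\ln\Big(1+\frac{g_{\min}P^e}{2\alpha}\Big)-\alpha B .$$

Next, $v^*(N-J)\ge v^*(N)-2BJ/N$. To see this, at load $N-J$ let every UE use the optimal rule for load $N$, as if it were at BS 1. The gains, actions and next load have the same law as at load $N$. Only $J$ HO indicators can change. Each costs at most $B+\beta\le2B$ in expectation, by exchangeability and Lemma 2. Therefore

$$\mathsf T_{\sigma''}v^*(U)-\mathsf T_{\sigma'}v^*(U)\ge\alpha\Big[\frac13\ln\Big(1+\frac{g_{\min}P^e}{2\alpha}\Big)-3B\Big]=:2\Delta .$$

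Fix $\alpha$ so small that $\Delta>0$. By Lemma 4, $\mathsf T_\sigma v^*(U)\le\mathsf T_{\sigma'}v^*(U)+\omega(2\kappa)/(1-\gamma)$. Choose $\kappa$ so that the last term is at most $\Delta$. ∎

*Lemma 6:* Let $Y$ be a sum of at most $N$ independent Bernoulli variables, with mass function $f$ and $f_*=\max f$. Then $f_*\ge1/(4\sqrt N)$. If $\mathbb P(Y\ge w)\le1/5$ for an integer $w$, then $\mathbb EY<w$, the function $f$ is nonincreasing from $w-1$ onward, and

$$f(w-1)\ge f_*\,\mathbb P(Y\ge w-1).$$

*Proof:* By Chebyshev's inequality, at most $3\sqrt N$ integers carry mass at least $3/4$. This gives the first claim.

We use three classical facts: $f$ is log-concave without internal zeros; every mode is $\lfloor\mathbb EY\rfloor$ or $\lceil\mathbb EY\rceil$ [23]; and $\mathbb P(Y\ge\lfloor\mathbb EY\rfloor)\ge1/2$ [24]. The last gives $\mathbb EY<w$, so every mode $m$ is at most $w$. If $m=w$, then $\lfloor\mathbb EY\rfloor=w-1$ and $1/2\le f(w-1)+\mathbb P(Y\ge w)\le2/5$, which is impossible. Hence $m\le w-1$. Log-concavity gives $f(m)f(w-1+i)\le f(w-1)f(m+i)$ for $i\ge0$. Summing over $i$ finishes the proof. ∎

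Set $\bar\varphi=\Delta/(20A)\le1/20$ and $\chi=\Delta\bar\varphi/4$. We classify the tiles by the initialization.

- A tile $j\le L/2$ is *poor* if $\sigma^j$ chooses BS 1 with probability at least $1-\kappa$ at every $(b,S)$. For $j>L/2$, replace BS 1 by BS 0.
- A tile is *excellent* if $v_0\ge v^*-\chi$ on it.
- A *barrier* is an excellent tile with two poor neighbors.

Since $\nu$ has full support, each tile is poor with probability at least a constant $p_1>0$.

*Lemma 7:* There is an integer $n_1=O(\ln L)$ such that, with probability at least $1-L^{-2}$, every $n_1$ consecutive tiles contain a barrier.

*Proof:* Fix a load $U_j$ in each tile. Call tile $j$ *good* if $\Gamma(U,\sigma^j)\le(1-\gamma)\chi/3$ on $I_j$. By Lemma 4, this holds whenever $\sigma^j$ lies in a ball of a fixed radius around an optimal rule for $U_j$. By compactness and full support, it has probability at least a constant $p_0>0$.

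The *successors* of $j$ are the at most seven tiles $i$ with $|i-Lx(U_j,\sigma^j)|\le3$. The response $x(\cdot,\sigma^j)$ varies by at most $1/L$ on $I_j$. By Hoeffding's inequality, from any $U\in I_j$ the next load lies in a successor, except with probability $2e^{-2N/L^2}\le2e^{-2L}$.

Choose $t_0$ with $\gamma^{t_0}A\le\chi/3$. Suppose that all tiles reachable from $j$ in fewer than $t_0$ successor steps, including $j$, are good. For $U_0\in I_j$, the identity

$$(v^*-v_0)(U_0)=\mathbb E\Big[\sum_{t<t_0}\gamma^t\,\Gamma(U_t,\sigma_0(U_t))+\gamma^{t_0}(v^*-v_0)(U_{t_0})\Big]$$

bounds the left side by $2\chi/3+2At_0^2e^{-2L}\le\chi$. So $j$ is excellent.

Fix a block of consecutive tiles and reveal the rules in trials. A trial picks three consecutive unrevealed tiles $j-1,j,j+1$ in the block. It reveals $j\pm1$ and requires both to be poor. Let $\mathcal R$ be the set of tiles revealed up to this point. The trial then explores successors from $j$, breadth first, to depth $t_0-1$. It requires every newly revealed tile to be good and to have no successor in $\mathcal R$, and it stops at the first failure. A successful trial produces a barrier. Each trial reveals at most $n_0=7^{t_0}+2$ tiles.

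The response $x(U_j,\sigma)$ is a convex combination of the $2|\mathcal G|$ probabilities of choosing BS 1, so one coefficient is at least $1/(2|\mathcal G|)$. Its density under $\nu$ is therefore bounded, uniformly in $j$ and $N$. Hence a new tile has a successor in $\mathcal R$ with probability $O(|\mathcal R|/L)$, which is below $p_0/2$ while $|\mathcal R|=O(\ln L)$. Given the past, a trial then succeeds with probability at least $p=p_1^2(p_0/2)^{n_0}$.

Take $n=\lceil3\ln L/p\rceil$ and $n_1=3nn_0$. A block of $n_1$ tiles contains $nn_0$ disjoint triples, so $n$ trials can be made. They all fail with probability at most $L^{-3}$. A union bound over the blocks finishes the proof. ∎

**Proof of Theorem 1.** Assume the event of Lemma 7, and fix a monotonic run. Write $x_k(U)=x(U,\sigma_k(U))$. For a barrier $j$, let $c_j=(j-\frac12)/L$ and $w=\min I_{j+1}$. We prove the following by induction on $k$, simultaneously for all barriers and all loads:

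$$x_0(U)\le c_j\ \Longrightarrow\ \varphi_k:=\mathbb P_{\sigma_k(U)}(U'\ge w)\le\tfrac15 .\tag{10}$$

The induction also includes the mirror statement: if $x_0(U)\ge c_j$, then $\mathbb P_{\sigma_k(U)}(U'\le\max I_{j-1})\le1/5$. Its proof is identical, with the two BSs exchanged.

Let $\zeta=2\exp(-N/(32L^2))$, the Hoeffding bound for a deviation of $N/(8L)$. Since $N/L^2\ge N^{1/3}$, we have $\sqrt N\zeta\to0$. For $k=0$, (10) holds because $\varphi_0\le\zeta$.

Assume both statements at step $k$. By Lemma 6, (10) gives $x_k(U)<w/N$. On each side of $x_0(U)$ there is a barrier or an endpoint of $[0,1]$ within $O(n_1/L)$. Hence the bound in (3) holds at step $k$.

This bound is below $\kappa$, so Lemma 5 applies on every poor tile. There,

$$v_k(U)\le\mathsf T_{\sigma_k(U)}v^*(U)\le v^*(U)-\Delta .\tag{11}$$

On excellent tiles, $v_k\ge v_0\ge v^*-\chi$. Fix $j$ and $U$ as in (10), and define the function $D=\max_{I_j\cup I_{j+1}}v^*-v_k$. By Lemma 4 and (11),

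$$0\le D\le2\chi\ \text{ on }I_j,\qquad D\ge\Delta\ \text{ on }I_{j+1},\qquad|D|\le A\ \text{ everywhere}.\tag{12}$$

*Case 1: $x_k(U)\le c_j$.* By (A3), $x_{k+1}(U)\le c_j+1/(8L)$. Thus $\varphi_{k+1}\le\zeta$.

In the remaining cases, $c_j<x_k(U)<w/N$. Under either $\sigma_k(U)$ or $\sigma_{k+1}(U)$, the next load then lies in $I_j\cup I_{j+1}$ except with probability $\zeta$. The same holds for $Y$ and $Y+1$ in (2).

*Case 2: $\varphi_k\le\bar\varphi$.* By (A2), (A3) and Lemma 4,

$$\mathbb E_{\sigma_{k+1}(U)}D(U')\le\mathbb E_{\sigma_k(U)}D(U')+\gamma^{-1}\omega\big(1/(8L)\big).$$

Applying (12) to both sides gives

$$\Delta\varphi_{k+1}\le2\chi+A\bar\varphi+3A\zeta+\gamma^{-1}\omega\big(1/(8L)\big).$$

Since $2\chi\le\Delta/40$ and $A\bar\varphi=\Delta/20$, the right side is at most $\Delta/5$ for large $L$.

*Case 3: $\bar\varphi<\varphi_k\le1/5$.* Take any UE, and let $f$ be the mass function of its variable $Y$. Since $Y\le U'\le Y+1$, we have $\mathbb P(Y\ge w)\le1/5$ and $\mathbb P(Y\ge w-1)>\bar\varphi$. Consider

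$$\mathbb E[v_k(Y)-v_k(Y+1)]=\sum_iD(i)\,[f(i-1)-f(i)].$$

By unimodality, the terms in $I_j$ sum to at least $-2\chi f_*$. By Lemma 6, the brackets in $I_{j+1}$ are nonnegative, and they telescope to at least $\bar\varphi f_*-\zeta$. The remaining terms sum to at least $-2A\zeta$. Hence

$$\mathbb E[v_k(Y)-v_k(Y+1)]\ge\frac{\Delta\bar\varphi f_*}2-3A\zeta\ge\frac{\Delta\bar\varphi}{16\sqrt N}.$$

By (2), for any requests $q,q'$,

$$\bar Q(z,(0,q))-\bar Q(z,(1,q'))\ge\frac{\gamma\Delta\bar\varphi}{16}\sqrt N-B_N>0 .$$

By (★), no UE's probability of choosing BS 1 at load $U$ increases. Therefore $\varphi_{k+1}\le\varphi_k$.

This completes the induction, and proves (3) and (11) for all $k$. By Hoeffding's inequality, at least $p_1L/2$ tiles are poor, except with probability $e^{-p_1^2L/2}$. Each tile contains at least $N/(2L)$ loads, and $L^{-2}+e^{-p_1^2L/2}\le1/L$. The theorem follows. ∎

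## APPENDIX B: PROOF OF THEOREM 2

*Lemma 8:* Let $b^1,\dots,b^n$ be i.i.d. with $\mathbb P(b^u=m)=w_m>0$, and let $X_m$ count those equal to $m$. If $V(\mathbf b)$ changes by at most $c$ when two coordinates are exchanged, then

$$\Big|\mathbb E[V\,|\,b^u=m]-\frac{\mathbb E[VX_m]}{nw_m}\Big|\le c .$$

*Proof:* By exchangeability, $|\mathbb E[V\mathbb 1\{b^u=m\}]-\mathbb E[V\mathbb 1\{b^i=m\}]|\le cw_m$ for each $i$. Average over $i$ and divide by $w_m$. ∎

Let $\epsilon<1/4$, $w=\epsilon/M$ and $\bar w=1-\epsilon+w$. Let $y\ge1$ be a constant chosen below. A *herd policy* uses arbitrary requests and selects BSs as follows. Let $j$ be the busiest BS, with ties broken by index. All UEs choose $j$ if

$$U^m\le Nw-y\sqrt{Nw}\quad\text{for all }m\ne j.\tag{13}$$

Otherwise they all choose $j+1$ modulo $M$.

Fix a herd policy and any state, and let $j$ now denote the BS that all UEs choose in that state. The realized BSs $\mathbf b$ are i.i.d., with probability $\bar w$ at $j$ and $w$ elsewhere. They are independent of the next channel state $\xi'$.

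Let $\mathcal E$ be the event that the resulting loads satisfy (13). Let $\mathcal F\supset\mathcal E$ be the event that at most $2\epsilon N$ UEs are away from $j$. On $\mathcal F$, BS $j$ is the busiest. We have $\mathbb P(\mathcal E)\le y^{-2}$ and $\mathbb P(\mathcal F^c)\le e^{-2\epsilon^2N}$.

As $N\to\infty$, the vector $((U^m-Nw)/\sqrt{Nw})_{m\ne j}$ tends to a centered Gaussian with covariance $I-w\mathbf 1\mathbf 1^{\mathsf T}$. Hence, for small $\epsilon$ and then large $N$, we have $\mathbb P(\mathcal E)\ge p$, where $p>0$ depends only on $y$ and $M$.

Besides Lemma 2, we use only the following property of the reward.

**(R)** If all UEs move from one BS to another, then $r=-\beta N$. If all stay at one BS, then $r\ge0$.

Let $R$ be the expected reward in the state $s'=(\xi',\mathbf b)$. By Lemma 2 and (R),

$$|R/N+\beta|\le\omega(3\epsilon)\ \text{ on }\mathcal F\setminus\mathcal E,\qquad R/N\ge-\omega(3\epsilon)\ \text{ on }\mathcal E .$$

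Thus, from any state, every slot after the first satisfies

$$|\mathbb E\,r_t/N+\beta|\le e_1:=\omega(3\epsilon)+2B\big(y^{-2}+e^{-2\epsilon^2N}\big).\tag{14}$$

The expected HO fraction in such a slot is at least $1-3\epsilon-y^{-2}-e^{-2\epsilon^2N}\ge1-e_1$. Choose $y$ large, then $\epsilon$ small, then $N$ large, so that

$$e_1\le\frac{\delta_0}2,\qquad\frac{3e_1}{1-\bar\gamma}\le\frac\beta2,\qquad2\omega(3\epsilon)+6Be^{-\epsilon^2N}\le\frac{\beta yp}4 .$$

We can write $V(s')=R+\gamma G(\xi',i)$, where $i$ is the BS chosen in $s'$ and $G$ is the expected continuation value. By (14), any two values of $G$ differ by at most $2Ne_1/(1-\bar\gamma)$. Put

$$X=\frac{V(s')-\gamma G(\xi',j+1)}N+\beta .$$

Then $X\ge\beta/2$ on $\mathcal E$, $|X|\le\omega(3\epsilon)$ on $\mathcal F\setminus\mathcal E$, and $|X|\le3B$ everywhere.

Fix $m\ne j$ and let $Z=U^j/(N\bar w)-U^m/(Nw)$. This variable has mean zero and is independent of $\xi'$. Also, $\|Z\|_2\le2/\sqrt{Nw}$, and $Z\ge y/\sqrt{Nw}$ on $\mathcal E$. Therefore

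$$\mathbb E[V(s')Z]=N\,\mathbb E[XZ]\ge\sqrt{\frac Nw}\Big(\frac{\beta yp}2-2\omega(3\epsilon)-6Be^{-\epsilon^2N}\Big)\ge\frac{\beta yp}4\sqrt{\frac Nw}.$$

Exchanging the BSs of two UEs in $s'$ preserves the loads, the chosen BS and the observations of all other UEs. It therefore changes $V(s')$ by at most $2B_N$. By Lemma 8, for every state $s$, every UE $u$ and all requests $q,q'$,

$$\bar Q^u(s,(j,q))-\bar Q^u(s,(m,q'))\ge(1-\epsilon)\gamma\Big(\frac{\beta yp}4\sqrt{\frac Nw}-4B_N\Big)-B_N>0,\tag{15}$$

provided that $\gamma\sqrt N\ge C\ln N$ with $C$ large.

The herd policies form a compact set. Let $\mathcal O$ consist of the policies that give probability less than $\mu$ to the non-prescribed BSs at every observation. For small $\mu>0$, continuity keeps the difference in (15) positive throughout $\mathcal O$. Claim 2 then follows from (★).

The bounds on the reward and the HO fraction involve only two consecutive slots, started from an arbitrary state. They therefore extend to $\mathcal O$ by continuity, uniformly in time. This gives claim 3.

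Finally, take $\pi\in\mathcal O$ and move its non-prescribed probability linearly to the prescribed BS. The path stays in $\mathcal O$ and ends at a herd policy. By the policy gradient theorem and (15), $\eta$ does not decrease along it. Hence the best herd policy maximizes $\eta$ over $\mathcal O$, which gives claim 1. ∎

## APPENDIX C: PROOF OF THEOREM 3

Let $E_t=\sum_m\big(\sqrt{\lambda_{m,t}+1}-\sqrt{\lambda_{m,t-1}}\big)^2$ and $\Lambda_t=\sum_u\max_m|\ell^u_{m,t}-\ell^u_{m,t-1}|$. A bar denotes the expected sum over $t$, divided by $NT$. Put $\Omega=\Lambda+\delta+2M/N+2B/T$.

We first use the rule *stay* to show that the loads move little. By (6), its regret in slot $t$, summed over the UEs, is at least

$$\mathcal D_t(\mathbf b_{t-1},\boldsymbol\lambda_t+\mathbf 1)-F_t(\mathbf b_t)-2M+\beta\theta H_t .$$

Since $\psi$ is 1-Lipschitz, (5) applied in slot $t-1$ gives

$$\mathcal D_t(\mathbf b_{t-1},\boldsymbol\lambda_t+\mathbf 1)\ge F_{t-1}(\mathbf b_{t-1})+E_t-\Lambda_t .$$

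The throughput terms telescope. Hence (7) yields

$$\bar E+\beta\theta\bar H\le\Omega .\tag{16}$$

We next use the rule *greedy*. Let $\mu_m=\lambda_{m,t-1}+\theta N$. The greedy association $\mathbf y$ maximizes $\mathcal D_t(\cdot,\boldsymbol\mu)$, so $\mathcal D_t(\mathbf y,\boldsymbol\mu)\ge F^*_t$. The Cauchy–Schwarz inequality gives $(a+d)^2\le(a^2+\theta N)(1+d^2/(\theta N))$. Taking $a=\sqrt{\lambda_{m,t-1}}$ and $a+d=\sqrt{\lambda_{m,t}+1}$, we obtain

$$\ln\frac{\lambda_{m,t}+1}{\mu_m}\le\frac{E_t}{\theta N}\quad\text{for all }m.$$

Since $0\le\psi'\le1$,

$$\mathcal D_t(\mathbf y,\boldsymbol\lambda_t+\mathbf 1)\ge F^*_t-\frac{E_t}\theta+\sum_m(\lambda_{m,t}-\lambda_{m,t-1})+M-M\theta N .$$

The deviations add at most $\beta\theta N$ in penalties. The effective loads telescope, and their total lies in $[0,N]$. Thus (6) and (7) give

$$\overline{F^*-F}\le\delta+\frac{\bar E}\theta+(M+\beta)\theta+\frac MN+\frac1T .$$

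Adding $\beta\bar H$ and applying (16) proves (8). ∎

## APPENDIX D: PROOF OF THEOREM 4

Lemma 2 holds for $\tilde r$ in model (H). The proof is the same, because every UE receives power at least $P$ and rates are therefore bounded below.

*Part 1.* We bound the effect of the realized BS of UE $u$ on future rewards. Condition on the state, the actions chosen by the other UEs, the next channel state, and the set of other UEs that explore. Let this set have $n-1$ members. Treat $u$ as one more exploring UE, so that these $n$ UEs have i.i.d. uniform BSs.

Let $R(\mathbf b)$ be the expected reward in the next slot. We have $|R|\le BN$, and an exchange of two UEs changes $R$ by at most $2B_N$. In the notation of Lemma 8, $\mathbb E|MX_m/n-1|\le\sqrt{M/n}$. Hence

$$\big|\mathbb E[R\,|\,b^u=m]-\mathbb E[R\,|\,b^u=m']\big|\le2BN\sqrt{M/n}+4B_N .$$

Since $n-1$ is binomial, $\mathbb E[1/n]\le1/(\epsilon N)$. All later slots together contribute at most $4B\gamma^2N$. So differences of $\bar Q^u(s,\cdot)$ equal differences of expected immediate reward, up to

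$$e_2=\gamma\big(2B\sqrt{MN/\epsilon}+4B_N\big)+4B\gamma^2N .$$

By (9), the slots in which $u$ does not explore contribute at most $e_2$ to its average regret.

It remains to bound the regret when $u$ explores. Inserting a UE into a cell with $K$ other UEs adds between $\ln(NPg/(K+1))-1$ and $\ln(NPg/(K+1))$ to the throughput. If the reference rule selects a cell with $K$ other UEs, the regret is therefore at most

$$\ln\frac{g_{\max}}{g_{\min}}+1+\beta\theta+\ln\frac N{K+1}.$$

Given the state, $K$ dominates a binomial variable with parameters $N-1$ and $\epsilon/M$. By Jensen's inequality, the last term has mean at most $\ln(M/\epsilon)$. UE $u$ explores independently with probability $\epsilon$, so (7) holds with the stated $\delta$. Theorem 3 gives the claim.

*Part 2.* Subtract the constant $N\ln(gP)$ from $\tilde r$, where $g$ is the common gain. Then (R) holds with $\beta\theta$ in place of $\beta$, so Appendix B applies. There are no requests, so the herd policy is unique, and (15) shows that it is stationary.

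After the first slot, its expected HO fraction is at least $1-e_1$, and its expected throughput per UE is at most $\ln(gP)+\omega(\epsilon)$. Balanced loads give $F^*_t/N\to\ln(gPM)$ as $N\to\infty$. Taking $e_1$ and $\epsilon$ small, and $N$ and $T$ large, proves the claim. ∎
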